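# Nearly Halving the Exponent of Learning-Augmented Range Search

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate range-sum query asks for a number between the weight of a query ball and the weight of its $(1+\varepsilon)$-enlargement. For $n$ points in $\mathbb R^d$, the classical linear-space structures take $O(\log n+\varepsilon^{1-d})$ time. The learning-augmented skip quadtree replaces the logarithm by a cross-entropy $H_n(f,\hat f)$ of true and predicted frequencies, but keeps the exponent $d-1$.

We present SSQ, a deterministic *slab-sensitive quadtree* that uses $O(n)$ space, with a constant independent of $\varepsilon$. For every fixed $\gamma>0$, its average query time is $O(H_n(f,\hat f)+\varepsilon^{-\kappa_d-\gamma})$ and its worst-case query time is $O(\log n+\varepsilon^{-\kappa_d-\gamma})$, where

$$\kappa_2=\frac78,\qquad \kappa_d=\frac{d+1}{2}-\frac1d\quad(d\ge3).$$

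The exponent drops in every dimension $d\ge2$, and by a factor approaching two as $d$ grows. The result also covers ordinary approximate spherical range counting without predictions. Its main ingredient is a partition theorem for hyperplanes that pass close to few data points.

## 1 Introduction

Many spatial queries ask for a total, such as the number of visits within some distance of a location. The boundary of such a query rarely has to be exact. Arya & Mount (2000) showed that if points within relative distance $\varepsilon$ of the boundary are optional, then linear space supports queries in $O(\log n+\varepsilon^{1-d})$ time. The first term pays for reaching the relevant part of the data, and the second pays for tracing the boundary.

Workload predictions can reduce the first term. The learning-augmented skip quadtree, LASQ (Anonymous, 2027), uses predicted frequencies of the *critical cubes* of a quadtree and remains efficient when they are wrong. The second term, which dominates for small $\varepsilon$, looks harder to improve. It is optimal for partition trees (Arya & Mount, 2000) and nearly optimal for counting in the semigroup model (Arya et al., 2006).

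These lower bounds concern structures that assemble their answer from stored subset sums. The problem itself only asks for a number in an interval, whose length is the weight of the annulus around the query. If the annulus is heavy, a sample of the data is accurate enough. If it is nearly empty, the answer must be nearly exact, but such queries turn out to be geometrically constrained. We show that all but linearly many of them cross few cells of a suitable partition, and we store the remaining ones in a table.

### 1.1 Contributions

- **A smaller exponent in linear space.** Theorem 9 replaces the exponent $d-1$ by $\kappa_d+\gamma$. For $d=2,3,4,10$, the exponents $1,2,3,9$ become $7/8,\ 5/3,\ 9/4,\ 27/5$, up to $\gamma$.
- **Deterministic consistency and robustness.** A query pays for one critical cube, whereas LASQ pays for each of up to $O(\varepsilon^{1-d})$ of them. For fixed $\varepsilon$, we recover the main theorem of Anonymous (2027, Theorem 14) without randomization.
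- **A partition theorem.** Lemma 12 gives exact halfspace sums for hyperplanes that have few points nearby. It also yields a linear-space structure for approximate halfspace queries (Corollary 19).

| Structure | Space | Average query | Each query |
|---|---|---|---|
| Arya & Mount (2000) | $O(n)$ | $O(\log n+\varepsilon^{1-d})$ | $O(\log n+\varepsilon^{1-d})$ |
| LASQ (in expectation) | $O(n)$ | $O(H_n+\varepsilon^{1-d})$ | $O(\varepsilon^{1-d}\log n)$ |
| **SSQ** | $O(n)$ | $O(H_n+\varepsilon^{-\kappa_d-\gamma})$ | $O(\log n+\varepsilon^{-\kappa_d-\gamma})$ |

The dependence of LASQ on $\varepsilon$ is taken from Appendix A.10 of that paper.

The improvement has a cost in preprocessing, which takes $O(n\log n+n\varepsilon^{-c})$ time for an unoptimized constant $c=c(d)$. Our theorem concerns sums over balls, and does not cover reporting or arbitrary convex ranges. We do not claim that $\kappa_d$ is optimal.

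### 1.2 Related work

**Approximate range searching.** The skip quadtree (Eppstein et al., 2005) matches the Arya–Mount bound. For $2\le\lambda\le1/\varepsilon$, Arya et al. (2005) count points in balls in $O(\log(n\lambda)+(\varepsilon\lambda)^{1-d})$ time with $O(n\lambda^d\log(1/\varepsilon))$ space. For $d\ge3$, this trade-off needs about $n\varepsilon^{1-d/2}$ space to reach the exponent $\kappa_d$. Arya et al. (2006) obtain exponents near $d/2$ for *idempotent* operations such as maximum, and prove a lower bound of $\varepsilon^{-(d-O(1))}$ for addition in the semigroup model with roughly linear space. SSQ lies outside that model because it inspects and rounds the weights. In high dimensions, Kalavas & Psarros (2026) give partition trees whose cost depends on the number of points in the annulus.

**Distribution-sensitive search.** Odds-on trees (Bose et al., 2010) and splay quadtrees (Park & Mount, 2012) adapt to the workload without improving the worst-case dependence on $\varepsilon$. Our prediction model is that of Anonymous (2027). We implement it with the standard weighted centroid decomposition (Goodrich et al., 1997).

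**Origins of the techniques.** Lemma 10 is a discrete form of the smoothing property of the Radon transform (Natterer, 1986), in the spirit of the high–low method for incidences (Guth et al., 2019). Lemma 11 adapts the idea behind the quantitative Sard theorem of Yomdin (1983). Lemma 13 combines dependent rounding (Srinivasan, 2001) along a hierarchy (Cohen et al., 2011) with a pessimistic estimator (Raghavan, 1988). Counting on a sample in which the query is shallow is familiar from relative-error counting (Har-Peled & Sharir, 2011). Replacing a sphere by hyperplanes at scale $\sqrt\varepsilon$ follows da Fonseca & Mount (2010).

## 2 Preliminaries

### 2.1 Problem statement

**Assumption 1 (Conventions).** The dimension $d\ge2$ and the slack $\gamma\in(0,1)$ are constants. Hidden constants may depend on them, but never on $n$, $\varepsilon$, the weights or the predictions. We use a real RAM with floors, binary logarithms and the usual constant-time operations on dyadic cubes (Har-Peled, 2011, Chapter 2). Dyadic cubes are half-open.

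The input is a set $S\subset[0,1)^d$ of $n\ge2$ points with weights $\mathrm{wt}(x)\ge0$, and a parameter $\varepsilon\in(0,1)$. Write $W(U)$ for the weight of $S\cap U$.

**Definition 2 (Range-sum query).** A query $(v,w)$ determines the closed balls $R=B(v,w)$ and $R^+=B(v,(1+\varepsilon)w)$. Every number in $[W(R),W(R^+)]$ is a *correct answer*.

This is the problem of Anonymous (2027, Definition 4).

### 2.2 Compressed quadtrees and critical cubes

The compressed quadtree $Q_0$ consists of the root $[0,1)^d$ and all dyadic cubes with at least two occupied quadrants. It has at most $n$ cubes and is built deterministically in $O(n\log n)$ time. The points of $S$ are attached as leaves of side $0$. A *node* is a cube or a point, and each node $z$ stores $W(z)$.

**Definition 3 (Stabbing and critical cubes).** A cube of $Q_0$ is *stabbing* if it meets $R$ and is not contained in $R^+$. A stabbing cube $u$ is *critical* if it has no stabbing child $u'$ with $u'\cap R^+=u\cap R^+$.

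### 2.3 Standard tools

**Fact 4 (Packing).** For $0<\rho\le1$, the points of $[0,1]^d$ within distance $O(\rho)$ of a given sphere or hyperplane meet $O(\rho^{1-d})$ cells of the grid of side $\rho$.

For a smooth function $g$ on a cube $U\subset\mathbb R^D$, put $|g|_{i,U}^2=\sum_{|\nu|=i}\int_U|\partial^\nu g|^2$.

**Fact 5 (Bramble–Hilbert and Sobolev inequalities; Brenner & Scott, 2008).** Let $U$ have side $r$, and fix integers $m\ge1$ and $s>D/2$.

(a) Some polynomial $p$ of degree less than $m$ satisfies $|g-p|_{i,U}=O(r^{m-i}|g|_{m,U})$ for all $0\le i\le m$.

(b) $\sup_U|g|=O\big(\sum_{i=0}^s r^{i-D/2}|g|_{i,U}\big)$.

**Fact 6 (Short curves; Yomdin & Comte, 2004, Chapter 4).** Let a subset of $[-1,1]^j$ be defined by at most $s$ polynomial inequalities of degree at most $m$. It has $O(1)$ connected components, and any two points of a component are joined within it by a curve of length $O(1)$. The constants depend only on $j,s,m$.

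## 3 The Slab-Sensitive Quadtree

SSQ uses the predictions to reach $O(1)$ nodes of about the size of the query. It then descends a short distance and finishes with approximate halfspace queries.

### 3.1 Prediction model

Let $f_u$ be the probability that $u$ is critical for a random query from the workload.

**Assumption 7 (Predictions).** We are given numbers $\hat f_u\in[0,1]$ with $\sum_u\hat f_u\le C$, where $1\le C=O(\varepsilon^{1-d})$. They need not be accurate.

This is the budget used by LASQ. With $\log(1/0)=\infty$, define

$$H_n(f,\hat f)=\sum_u f_u\min\{\log(1/\hat f_u),\log n\},$$

$$\Lambda(v,w)=\max_{u\text{ critical for }(v,w)}\min\{\log(1/\hat f_u),\log n\}.$$

An empty maximum is $0$. Thus $\Lambda\le\log n$ and $\mathbb E\,\Lambda\le H_n(f,\hat f)$.

### 3.2 The halfspace structure

Fix integers $D\ge2$ and $k$ with $(D-1)/2\le k\le D-1$. Let $P\subset[0,1]^D$ be a set with nonnegative weights, and let $\alpha\in(0,1)$. For halfspace queries, $W$ denotes weight in $P$.

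**Definition 8 (Halfspace query).** A query is an affine function $\ell$ with $\|\nabla\ell\|_\infty=1$. A correct answer lies between $W(\{\ell\le-\alpha\})$ and $W(\{\ell\le\alpha\})$. The query is *$k$-thin* if, for every $\rho\in(0,1]$, the points of $P$ with $|\ell|\le\rho$ can be covered by $O(\rho^{-k})$ cubes of side $\rho$.

**The grid.** Let $h=\lceil(D+3)/\gamma\rceil$, and let $B$ be the least power of two with $B^{-h}\le\alpha/(12D)$. Put

$$\eta=B^{-h}=\Theta(\alpha),\qquad \beta=5D\eta,\qquad \delta=\eta^{\frac{D+1}{2(k+1)}},\qquad E=c_0\,\eta^{-\frac{D-1}2}\log\frac1\eta,$$

where $c_0\ge1$ is the constant of Lemma 13. Note that $B\ge2$ and $\eta\le\delta<1$.

We keep $2D$ copies of the structure, one for each way of moving a coordinate to the last position and possibly reflecting it. Writing $x=(x',x_D)$, we may then assume that every query has the form

$$\ell_y(x)=x_D-y'\cdot x'-y_D,\qquad \|y'\|_\infty\le1.$$

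Let $\mathcal Y$ consist of all $y\in\eta\mathbb Z^D$ with $\|y'\|_\infty\le1$ and $|y_D|\le6D$. Each $y$ has a halfspace $L_y=\{\ell_y\le0\}$ and a slab $\sigma_y=\{-\beta<\ell_y\le\beta\}$.

Move each point of $P$ to $\eta\mathbb Z^D\cap[0,1)^D$, changing each coordinate by at most $\eta$. Merge coincident points by adding their weights, and discard points of weight zero. Call the result $\bar P$, with weight function $\bar W$.

A *grid polytope* is the convex hull of at most $4^D$ points of $\eta\mathbb Z^D\cap[-D-1,D+2]^D$. It is *crossed* by $y$ if it has a vertex in $L_y$ and a vertex outside $L_y$.

**Trees.** Given a nonempty weighted set $X\subseteq\bar P$ and a nonempty $Y\subseteq\mathcal Y$, we build a tree with levels $0,\dots,h$. Level $i$ uses the dyadic cubes of side $B^{-i}$. It is *coarse* if $B^{-i}>\delta$ and *fine* otherwise. For each cube $u$ occupied by $X$, cover $X\cap u$ by grid polytopes as follows.

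- At a coarse level, use the closure of $u$.
- At level $h$, use the single point of $X\cap u$.
- At any other level, use at most $c_1$ polytopes that minimize the total number of crossings by $Y$. Here $c_1$ is the constant of Lemma 11, and the cover is found by exhaustive search.

At every level, assign each point to a polytope that contains it in the cover of its cube. A depth-$i$ node is a maximal set of points that share their cubes and their polytopes at levels $0,\dots,i$. It stores its weight and its level-$i$ polytope.

To compute the weight of $X\cap L_y$, start at the root, recurse at crossed nodes, and add the weights of uncrossed nodes whose polytopes lie in $L_y$. The *cost* of $y$ is the number of fine nodes it crosses. The *budget* of the tree is $B$ times the average cost over $Y$.

**Counters.** Call $y\in\mathcal Y$ *light for $X$* if $|X\cap\sigma_y|\le13E$. To build the *counter* for $X$, let $Y$ initially contain all light $y$. While $|Y|>|X|$, build a tree for $(X,Y)$ and delete from $Y$ every element whose cost is within its budget. Store the answers for the remaining elements in a sorted table.

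A query to the counter first checks the table. It then tries each tree, abandoning a traversal when the number of crossed fine nodes exceeds the budget. If no attempt gives an answer, the counter *fails*.

**Stages.** For each $\tau\in\{2^j:j\in\mathbb Z\}$, let $P_\tau=\{x\in\bar P:\mathrm{wt}(x)\ge\tau\}$. Let $T_\tau$ be the sample that Lemma 13 produces from the values $\mathrm{wt}(x)/\tau$ on $\bar P\setminus P_\tau$. A *stage* is a maximal run of consecutive thresholds with the same pair $(P_\tau,T_\tau)$. The first stage has the pair $(\bar P,\emptyset)$ and the last has $(\emptyset,\emptyset)$.

Each stage with a nonempty sample gets a counter for that sample, with unit weights. We also sort $\bar P$ by decreasing weight, place a $B$-ary tree of depth $hD$ over this list, and build a counter for each nonempty block of the tree. Each $P_\tau$ is a prefix of the list, and hence a disjoint union of $O(B)$ blocks. A stage *succeeds* on $y$ if none of the counters for these blocks or for its sample fails. The last stage always succeeds.

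**Estimates.** The procedure ESTIMATE$(y)$ returns a value and an error bound. If the first stage succeeds, it returns $(\bar W(L_y),0)$. Otherwise it bisects the list of stages, keeping a failing lower end and a succeeding upper end, until the two are adjacent. With $\tau$ the smallest threshold of the upper stage, it returns

$$\big(\ \bar W(P_\tau\cap L_y)+\tau\,|T_\tau\cap L_y|,\ \ E\tau\ \big).$$

The procedure HALFSPACE in Algorithm 1 combines two such estimates.

### 3.3 Construction

**The search tree.** For cubes $z\in Q_0$, define bottom-up

$$\omega(z)=\hat f_z/C+\tfrac12\sum_{z'\text{ a child cube of }z}\omega(z').$$

Build a weighted centroid decomposition of $Q_0$ for the weights $\omega(z)+1/n$. That is, remove a cube that leaves components of at most half the total weight, and recurse in each component.

**Marked cubes.** Let $B_0$ be the least power of two that is at least $2\varepsilon^{-\gamma/(2d)}$. A non-root cube $z$ is *marked* if an integer power of $B_0$ lies in $[\mathrm{side}(z),\mathrm{side}(\mathrm{parent}(z)))$.

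For a marked cube $z$ of side $s$, take the maximal nodes below it of side at most $\varepsilon s/(4\sqrt d)$. Replace each by one of its points, which carries the weight of the node. These *representatives* form the *summary* of $z$. In coordinates in which $z=[0,1)^d$, build a halfspace structure on the summary, with slack $\gamma/2$ and the following parameters. The last column is used by the query algorithm.

| | Stored point | $D$ | $k$ | $\alpha$ | $\mu$ |
|---|---|---|---|---|---|
| $d\ge3$ | $(x,\lVert x\rVert^2/d)$ | $d+1$ | $d-1$ | $\varepsilon/(10d)$ | $1$ |
| $d=2$ | $x$ | $2$ | $1$ | $\sqrt\varepsilon/14$ | $\sqrt\varepsilon/3$ |

### 3.4 Query algorithm

A query with $w=0$ is answered by inspecting the children of the lowest cube containing $v$.

For $w>0$, let $t$ be the power of two in $[4w,8w)$. At most $2^d$ dyadic subcubes $c$ of the root with side $\min\{t,1\}$ meet $R$. The *start nodes* are the maximal nodes contained in these cubes, at most one for each $c$. The *middle sphere* has center $v$ and radius $r=(1+\varepsilon/2)w$.

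For a marked cube $z$, express $v$ and $r$ in the coordinates of $z$. Let $\ell^z$ be the positive multiple, with $\|\nabla\ell^z\|_\infty=1$, of

$$(x,\zeta)\mapsto d\zeta-2v\cdot x+\|v\|^2-r^2\quad(d\ge3),\qquad x\mapsto-2v\cdot x+\|v\|^2-r^2\quad(d=2).$$

**Algorithm 1** Answering a query with SSQ.

```
procedure RangeSum(v, w)
  total ← 0;  A ← the start nodes
  while A is not empty:
    take a node z out of A
    if z is a point, or its closure misses the middle sphere:
      if z ⊆ B(v, r): total ← total + W(z)
    else if z is marked and side(z) ≤ μw:
      total ← total + Halfspace(ℓ^z)        ▷ on the structure of z
    else: put the children of z into A
  return total

procedure Halfspace(ℓ_y)
  if y_D > D: return the total weight
  if y_D < −D: return 0
  round y to the grid ηZ^D
  (g1, e1) ← Estimate(y', y_D)
  (g2, e2) ← Estimate(y', y_D + β)
  if g1 + e1 ≤ g2 − e2: return g1 + e1
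  if e1 ≥ e2: return g1 − e1
  return g2 + e2
```

## 4 Analysis

We state the main theorem and the lemmas behind it. Appendix A proves all of them.

**Theorem 9 (Main result).** *Fix $d\ge2$ and $\gamma\in(0,1)$. Let $\kappa_2=7/8$, and let $\kappa_d=(d+1)/2-1/d$ for $d\ge3$. For every $\varepsilon\in(0,1)$ and all predictions satisfying Assumption 7, SSQ uses $O(n)$ space and is built deterministically in $O(n\log n+n\varepsilon^{-c})$ time, where $c=c(d)$. It answers every range-sum query $(v,w)$ correctly in worst-case time*

$$O\big(\Lambda(v,w)+\varepsilon^{-\kappa_d-\gamma}\big).$$

*In particular, the average query time is $O(H_n(f,\hat f)+\varepsilon^{-\kappa_d-\gamma})$, and every query takes $O(\log n+\varepsilon^{-\kappa_d-\gamma})$ time. The hidden constants depend only on $d$ and $\gamma$.*

**Slab counts are nearly polynomial.** Fix smooth functions $\varphi,\psi:\mathbb R\to[0,1]$ as follows. The function $\varphi$ equals $1$ on $[-2D,2D]$ and vanishes outside $(-3D,3D)$. The function $\psi$ equals $1$ on $[-4D,4D]$ and vanishes outside $(-5D,5D)$. For $Y\subseteq\mathcal Y$, the functions

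$$a(x)=\sum_{y\in Y}\varphi(\ell_y(x)/\eta),\qquad b(x)=\sum_{y\in Y}\psi(\ell_y(x)/\eta)$$

are smoothed counts of the hyperplanes near $x$.

For a cube $u$ of side $\rho$, let $u^*$ be the concentric closed cube of side $(2D+1)\rho$. Put $m=\lfloor D/2\rfloor$. Let $\operatorname{osc}(g,u)$ be the minimum of $\sup_{u^*}|g-p|$ over polynomials $p$ of degree less than $m$.

**Lemma 10 (Oscillation bound).** *Let $\rho\in[\eta,1]$ be a power of two, and let $g\in\{a,b\}$. Summing over the dyadic cubes of side $\rho$ in $[0,1)^D$,*

$$\sum_u\operatorname{osc}(g,u)^2=O(E^2|Y|).$$

**Few crossings.** A cube may be crossed by many hyperplanes even if few pass near its data points. The next lemma replaces the cube by polytopes for which this cannot happen.

**Lemma 11 (Covering).** *There is a constant $c_1=c_1(D)$ with the following property. Let $u\subseteq[0,1)^D$ be a dyadic cube of side $\rho\ge\eta$, and let $\lambda\ge\max\{\operatorname{osc}(a,u),\operatorname{osc}(b,u)\}$. Then $\{x\in u:b(x)\le\lambda\}$ is covered by at most $c_1$ grid polytopes, each crossed by $O(\lambda\rho/\eta)$ elements of $Y$.*

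Let $\operatorname{cr}(y)$ count the cubes at coarse levels that contain a point of $\bar P$ and whose closure meets $\{\ell_y=0\}$.

**Lemma 12 (Partition theorem).** *The counter for $X$ has size $O(|X|)$. On $y\in\mathcal Y$ it takes $O(B^D(\operatorname{cr}(y)+BE\delta/\eta))$ time, and it either fails or returns the exact weight of $X\cap L_y$. It does not fail if $y$ is light for $X$.*

**Heavy slabs.** When a counter fails, the slab must be heavy, and its weight pays for the error of sampling.

**Lemma 13 (Rounding).** *There is a constant $c_0=c_0(D)$ such that the following holds. Given $X\subseteq\bar P$ and values $p_x\in[0,1]$ for $x\in X$, one can find in deterministic $\eta^{-O(1)}$ time a set $T\subseteq X$ with $|T|\le\sum_xp_x$ and*

$$\Big|\,|T\cap U|-\sum_{x\in X\cap U}p_x\Big|\le E\qquad\text{for all }U\in\{L_y,\sigma_y:y\in\mathcal Y\}.$$

**Lemma 14 (Estimates).** *ESTIMATE$(y)$ makes $O(B\log(1/\eta))$ counter queries. It returns $(g,e)$ with $|g-\bar W(L_y)|\le e\le\bar W(\sigma_y)/6$. The stages and their counters use $O(|P|)$ space.*

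**Proposition 15 (Halfspace queries).** *The halfspace structure has size $O(|P|)$ and answers every query correctly. A $k$-thin query takes time*

$$O\Big(\alpha^{-\frac{k(D+1)}{2(k+1)}-\gamma}\Big).$$

*Construction takes $O(|P|\log|P|+\alpha^{-c'})$ time, where $c'=c'(D)$.*

**From halfspaces to balls.** Two more lemmas connect this structure to the quadtree.

**Lemma 16 (Start nodes).** *The start nodes can be found, and a query with $w=0$ can be answered, in $O(\Lambda(v,w)+\log(2/\varepsilon))$ time.*

**Lemma 17 (One marked cube).** *Let $z$ be a marked cube of side at most $\mu w$ whose closure meets the middle sphere. Then $\ell^z$ is well defined and $(d-1)$-thin, and every correct answer to it lies in $[W(z\cap R),W(z\cap R^+)]$.*

*Proof sketch of Theorem 9.* Up to factors absorbed by $\varepsilon^{-\gamma}$, a query makes $\mu^{1-d}$ halfspace queries. For $d\ge3$, Proposition 15 gives the exponent $(d-1)(d+2)/(2d)=\kappa_d$. For $d=2$, there are about $\varepsilon^{-1/2}$ halfspace queries, each costing about $\varepsilon^{-3/8}$. Each cube contributes to $O(1)$ summaries, so the space is linear. Appendix A.6 gives the details. □

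## 5 Extensions

For unit weights, Definition 2 is equivalent to the classical formulation in terms of subsets.

**Corollary 18 (Range counting).** *With $O(n)$ space and no predictions, one can compute in $O(\log n+\varepsilon^{-\kappa_d-\gamma})$ worst-case time the size of some set $S'$ with $S\cap R\subseteq S'\subseteq S\cap R^+$.*

*Proof.* Apply Theorem 9 with unit weights and $\hat f=0$, and round the answer down. Every integer between $|S\cap R|$ and $|S\cap R^+|$ is the size of such a set. □

The halfspace structure also applies on its own, in the absolute-error model of da Fonseca & Mount (2010).

**Corollary 19 (Arbitrary halfspaces).** *All queries of Definition 8 can be answered with linear space in $O(\alpha^{-D/2+1/(2D)-\gamma})$ time.*

*Proof.* By Fact 4, every query is $(D-1)$-thin. Apply Proposition 15 with $k=D-1$. □

## A Omitted proofs

### A.1 The oscillation bound

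*Proof of Lemma 10.* We treat $a$. The proof uses only that $\varphi$ is smooth and compactly supported, so it also applies to $b$. All the cubes $u^*$ lie in $\Omega=[-D,D+1]^D$.

*Derivative bounds.* We first show that

$$|a|_{s,\Omega}^2=O(\eta^{1-2s}|Y|)\qquad\text{for }s\in\{m,m+1\}.\tag{1}$$

Fix a multi-index $\nu$ of order $s$. Then

$$\partial^\nu a(x)=\sum_{y\in Y}c_y\,\eta^{-s}\varphi^{(s)}(\ell_y(x)/\eta),\qquad c_y=\prod_{i<D}(-y_i)^{\nu_i},\qquad |c_y|\le1.$$

Put $F(\xi)=\sum_{y\in Y}c_ye^{-i\xi\cdot y}$. For fixed $x'$, the Fourier transform of $\partial^\nu a$ in $x_D$, at frequency $t$, is $(it)^s\,\eta\,\hat\varphi(\eta t)\,F(tx',t)$.

Apply Plancherel's identity in $x_D$ and integrate over $x'\in[-D,D+1]^{D-1}$. The substitution $\xi=(tx',t)$ has $dx'\,dt=|\xi_D|^{1-D}d\xi$, so

$$\int_\Omega|\partial^\nu a|^2\le\frac{\eta^2}{2\pi}\int_{\|\xi\|_\infty\le(D+1)|\xi_D|}|\xi_D|^{2s-D+1}\,|\hat\varphi(\eta\xi_D)|^2\,|F(\xi)|^2\,d\xi .$$

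The exponent $2s-D+1$ is nonnegative, and $\hat\varphi$ decays faster than any power. On the domain of integration, therefore,

$$|\xi_D|^{2s-D+1}|\hat\varphi(\eta\xi_D)|^2=O\big(\eta^{D-1-2s}(1+\eta\|\xi\|_\infty)^{-D-1}\big).$$

Since $Y\subset\eta\mathbb Z^D$, the function $F$ has period $2\pi/\eta$ in each coordinate. By Parseval's identity, the integral of $|F|^2$ over one period cell is $(2\pi/\eta)^D\sum_yc_y^2=O(\eta^{-D}|Y|)$. The maxima of $(1+\eta\|\xi\|_\infty)^{-D-1}$ on the period cells have a bounded sum. The right-hand side is thus $O(\eta^2\cdot\eta^{D-1-2s}\cdot\eta^{-D}|Y|)$, which proves (1).

*From derivatives to oscillation.* Define

$$J(U)=\eta^{2m-D}|a|_{m,U}^2+\eta^{2m+2-D}|a|_{m+1,U}^2 .$$

The cubes $u^*$ have bounded overlap, so (1) gives $\sum_uJ(u^*)=O(\eta^{1-D}|Y|)$. It remains to prove

$$\operatorname{osc}(a,u)=O\big(J(u^*)^{1/2}\log(1/\eta)\big).\tag{2}$$

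Bisect $u^*$ recursively until the sides lie in $[\eta,2\eta)$. For every cube $U$ obtained, fix a polynomial $p_U$ as in Fact 5(a).

Let $U'$ be a child of a cube $U$ of side $r$. All norms on polynomials of degree less than $m$ are equivalent. Rescaling to the unit cube and using the triangle inequality through $a$ gives

$$\sup_{U'}|p_U-p_{U'}|=O\big(r^{-D/2}|p_U-p_{U'}|_{0,U'}\big)=O\big(r^{m-D/2}|a|_{m,u^*}\big).$$

This is $O(J(u^*)^{1/2})$, because $r\ge\eta$ and $m\le D/2$. On a smallest cube $U$, Fact 5(b) with $s=m+1$, followed by Fact 5(a), gives $\sup_U|a-p_U|=O(J(u^*)^{1/2})$.

Each $x\in u^*$ lies in a chain of $O(\log(1/\eta))$ cubes. Summing along it bounds $|a(x)-p_{u^*}(x)|$ and proves (2). □

### A.2 The covering lemma

*Proof of Lemma 11.* Choose polynomials $p,q$ of degree less than $m$ with $|a-p|\le\lambda$ and $|b-q|\le\lambda$ on $u^*$. The set to be covered lies in $\{x\in\bar u:q(x)\le2\lambda\}$, where $\bar u$ is the closure of $u$. By Fact 6, this set has at most $c_1$ components. Fix a component $Z$. It is compact, and $b\le3\lambda$ on it. We construct one polytope containing $Z$.

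*An enclosing parallelepiped.* Let $j$ be the dimension of the affine hull of $Z$. Choose $z_0,\dots,z_j\in Z$ spanning a simplex $\Delta$ of maximum $j$-dimensional volume, and put

$$A(t)=z_0+\sum_{i=1}^jt_i(z_i-z_0),\qquad\Pi=A([-1,1]^j).$$

Replacing $z_i$ by $A(t)$ multiplies the volume of $\Delta$ by $|t_i|$. Maximality therefore gives $Z\subseteq\Pi$. Also $\Pi\subseteq u^*$, since $\|z_i-z_0\|_\infty\le\rho$. We claim that

$$a=O(\lambda)\quad\text{on }\Pi.\tag{3}$$

If $j=0$, this follows from $a\le b$. Assume $j\ge1$.

*The mean of $a$ on $\Delta$.* The set $A^{-1}(Z)$ is a connected component of

$$\{t\in[-1,1]^j:A(t)\in\bar u,\ q(A(t))\le2\lambda\}.$$

By Fact 6, there is an $O(1)$-Lipschitz curve $\Gamma:[0,1]\to A^{-1}(Z)$ through all vertices of the standard simplex $A^{-1}(\Delta)$.

Let $Y_\Delta$ consist of those $y\in Y$ for which $|\ell_y|<3D\eta$ somewhere on $\Delta$. Only these contribute to $a$ on $\Delta$. Put

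$$\theta_y=\min\{1,\ \eta/\|\nabla(\ell_y\circ A)\|_2\},$$

with $\theta_y=1$ if the gradient vanishes.

Fix $y\in Y_\Delta$. The curve $A\circ\Gamma$ visits every vertex of $\Delta$, so $\ell_y$ takes on this curve every value that it takes on $\Delta$. Hence $|\ell_y|<3D\eta$ at some point of the curve. By the Lipschitz bound, $|\ell_y|\le4D\eta$ on a parameter interval of length $\Omega(\theta_y)$, and there $\psi(\ell_y/\eta)=1$. Consequently

$$\sum_{y\in Y_\Delta}\theta_y=O\Big(\int_0^1b(A(\Gamma(s)))\,ds\Big)=O(\lambda).$$

On the other hand, the set $\{|\ell_y\circ A|<3D\eta\}$ occupies an $O(\theta_y)$ fraction of the standard simplex. The mean of $a$ on $\Delta$ is therefore $O(\sum_{y\in Y_\Delta}\theta_y)=O(\lambda)$.

*Extrapolation.* Since $|p|\le a+\lambda$ on $\Delta$, the mean of $|p\circ A|$ on the standard simplex is $O(\lambda)$. This mean and the supremum on $[-1,1]^j$ are two norms on the polynomials of degree less than $m$ in $j$ variables. They are equivalent with constants depending only on $D$. Thus $|p|=O(\lambda)$ on $\Pi$, and (3) follows from $\Pi\subseteq u^*$.

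*Counting crossings.* Replace each vertex of $\Pi$ by the $2^D$ corners of an $\eta$-grid cell containing it, and let $\Pi^+$ be the convex hull of these corners. This is a grid polytope containing $\Pi$. Each of its points is within $\ell_\infty$-distance $\eta$ of $\Pi$.

Let $\Sigma$ be the union of the vertices and edges of $\Pi$. It has length $O(\rho)$. Choose a set $\mathcal N\subseteq\Sigma$ of $O(\rho/\eta)$ points such that every point of $\Sigma$ is within $\ell_\infty$-distance $\eta$ of $\mathcal N$.

Suppose $y$ crosses $\Pi^+$. Since $\ell_y$ is $D$-Lipschitz for the $\ell_\infty$-norm, $|\ell_y|\le D\eta$ somewhere on $\Pi$. The same holds on $\Sigma$, which is connected and contains all the vertices. Hence $\varphi(\ell_y(x)/\eta)=1$ for some $x\in\mathcal N$. By (3), the number of such $y$ is at most $\sum_{x\in\mathcal N}a(x)=O(\lambda\rho/\eta)$. □

### A.3 The partition theorem

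*Proof of Lemma 12.* A tree has $O(1)$ levels and at most $c_1^h=O(1)$ nodes per occupied cube. It therefore has size $O(|X|)$, and each node has $O(B^D)$ children. A completed traversal is exact, because each node lies in its polytope and no leaf is crossed.

*The budget.* Consider a tree built for $(X,Y)$. Every $y\in Y$ is light, and $|Y|>|X|$. Fix a fine level other than $h$, with side $\rho\le\delta$. For each occupied cube $u$ at this level, put

$$\lambda_u=\operatorname{osc}(a,u)+\operatorname{osc}(b,u)+\max_{x\in X\cap u}b(x).$$

Lightness gives

$$\sum_u\max_{x\in X\cap u}b(x)\le\sum_{x\in X}b(x)\le\sum_{y\in Y}|X\cap\sigma_y|\le13E|Y|.$$

There are at most $|X|$ occupied cubes. By Cauchy–Schwarz and Lemma 10, their oscillations sum to $O(E\sqrt{|X||Y|})=O(E|Y|)$. Thus $\sum_u\lambda_u=O(E|Y|)$.

Lemma 11 supplies a cover of $X\cap u$ with $O(\lambda_u\rho/\eta)$ crossings, and the exhaustive search does at least as well. Each polytope of a cover is used by $O(1)$ nodes. Summing over cubes and levels, the average cost over $Y$ is $O(E\delta/\eta)$. The budget is therefore $O(BE\delta/\eta)$.

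*Size and failure.* By Markov's inequality, each round leaves at most $|Y|/B$ elements of $Y$. Since $|\mathcal Y|=O(B^{hD})$ and $B\ge2$, there are $O(1)$ trees. The table has at most $|X|$ entries. Every light $y$ is in the table or within the budget of some tree, so the counter does not fail on it.

*Time.* A traversal expands $O(\operatorname{cr}(y))$ coarse nodes and $O(BE\delta/\eta)$ fine nodes, each in $O(B^D)$ time. The table lookup takes $O(\log(1/\eta))$ time, which is $O(E\delta/\eta)$. □

### A.4 Rounding and estimates

*Proof of Lemma 13.* A *step* takes two values $p_x,p_z\in(0,1)$ and replaces them by $p_x+t$ and $p_z-t$. Here $t$ is either $\min\{1-p_x,p_z\}$ or $-\min\{p_x,1-p_z\}$. A step preserves the total and makes at least one of the two values integral.

Process the dyadic cubes bottom-up, from side $\eta$ to side $1$. In each cube, perform steps until at most one fractional value remains. A cube of side $\eta$ has at most one point, and a larger cube inherits at most $2^D$ fractional values. So each cube needs at most $2^D$ steps.

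For a range $U$ in the statement, let $\Delta_{U,i}\in[-1,1]$ be the change of $\sum_{x\in X\cap U}p_x$ in step $i$. This is zero unless the boundary of $U$ meets the closure of the current cube. By Fact 4, only $O(\eta^{1-D})$ steps have $\Delta_{U,i}\ne0$.

Let $\theta=\eta^{(D-1)/2}/2$. Maintain the following potential, whose products run over the steps performed so far:

$$\Phi=\sum_U\Big(\prod_i(1+\theta\Delta_{U,i})+\prod_i(1-\theta\Delta_{U,i})\Big).$$

Its value after the next step is an affine function of $t$, and the two choices of $t$ have opposite signs. One of them therefore does not increase $\Phi$, and we take it. At the end, each product is at most the initial value $\Phi_0=O(\eta^{-D})$.

Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\Big|\sum_i\Delta_{U,i}\Big|\le\theta\sum_i\Delta_{U,i}^2+\frac{\ln\Phi_0}\theta=O\big(\eta^{-(D-1)/2}\log(1/\eta)\big).$$

Round the last fractional value down, and let $T$ consist of the points with value $1$. This adds at most $1$ to each error and ensures that $|T|$ is at most the original total. □

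*Proof of Lemma 14.* Assume $N=|\bar P|\ge1$, since otherwise every answer is $0$. We have $N\le\eta^{-D}=B^{hD}$ and

$$\sum_\tau|T_\tau|\le\sum_{x\in\bar P}\ \sum_{\tau>\mathrm{wt}(x)}\frac{\mathrm{wt}(x)}\tau\le2N.$$

The set $P_\tau$ changes at most $N$ times, and at most $2N$ samples are nonempty. So there are $O(N)$ stages. Each point belongs to $O(1)$ blocks, and Lemma 12 gives total space $O(N)$. The bisection examines $O(\log(1/\eta))$ stages, with $O(B)$ counter queries for each.

If the first stage succeeds, the claimed inequalities are immediate. Otherwise the procedure finds $\tau$ such that the stage of $\tau$ succeeds and the stage of $\tau/2$ fails. This does not require success to be monotone in $\tau$. Lemma 13, applied to $L_y$, gives $|g-\bar W(L_y)|\le E\tau=e$.

By Lemma 12, the failure implies that $\sigma_y$ contains more than $13E$ points of $P_{\tau/2}$ or more than $13E$ points of $T_{\tau/2}$. In the first case, $\bar W(\sigma_y)\ge13E\tau/2$. In the second case, Lemma 13 applied to $\sigma_y$ gives $\bar W(\sigma_y)\ge12E\tau/2$. In both cases $\bar W(\sigma_y)\ge6e$. □

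### A.5 Halfspace queries

*Proof of Proposition 15.* If $|y_D|>D$, the query has constant sign on $[0,1]^D$ and the answer is correct. Otherwise let $\ell$ be the original query and $y$ its rounding. If $x\in P$ was moved to $\bar x$, then

$$|\ell_y(\bar x)-\ell(x)|\le2D\eta.\tag{4}$$

*Correctness.* Put $G(t)=\bar W(\{\ell_y\le t\})$. Both calls to ESTIMATE use elements of $\mathcal Y$, so Lemma 14 gives

$$|g_1-G(0)|\le e_1,\qquad 6e_1\le G(\beta)-G(-\beta),$$

$$|g_2-G(\beta)|\le e_2,\qquad 6e_2\le G(2\beta)-G(0).$$

If $g_1+e_1\le g_2-e_2$, then $g_1+e_1\in[G(0),G(\beta)]$. Otherwise

$$G(\beta)-G(0)\le(g_2+e_2)-(g_1-e_1)<2e_1+2e_2,$$

and there are two cases.

- If $e_1\ge e_2$, then $G(0)-G(-\beta)\ge6e_1-4e_1=2e_1$. Hence $g_1-e_1\in[G(-\beta),G(0)]$.
- If $e_1<e_2$, then likewise $G(2\beta)-G(\beta)\ge2e_2$. Hence $g_2+e_2\in[G(\beta),G(2\beta)]$.

The output always lies in $[G(-\beta),G(2\beta)]$. It is correct by (4), since $2\beta+2D\eta=12D\eta\le\alpha$.

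*Query time.* Suppose that $\ell$ is $k$-thin. Consider a coarse cube of side $\rho$ that is counted by $\operatorname{cr}$ in either call. By (4), it contains a point $\bar x$ whose original satisfies $|\ell(x)|\le D\rho+\beta+2D\eta\le8D\rho$. By thinness there are $O(\rho^{-k})$ such cubes, a bound that is trivial when $8D\rho>1$. Hence $\operatorname{cr}=O(\delta^{-k})$ in both calls.

The choice of $\delta$ gives

$$E\delta/\eta=c_0\,\delta\,\eta^{-(D+1)/2}\log(1/\eta)=c_0\,\delta^{-k}\log(1/\eta).$$

By Lemmas 12 and 14, the query takes $O(B^{D+2}\delta^{-k}\log^2(1/\eta))$ time. We have $\log^2(1/\eta)=h^2\log^2B=O(B)$ and $B^{D+3}\le\eta^{-\gamma}$. Since $\eta=\Theta(\alpha)$, the claimed bound follows.

*Space and construction.* The space bound is in Lemma 14. Forming $\bar P$ takes $O(|P|\log|P|)$ time.

A sample $T_\tau$ can be nonempty only if some weight lies in $[\tau/|\bar P|,\tau)$. The set $P_\tau$ changes only when $\tau$ passes a weight. Thus only $\eta^{-O(1)}$ thresholds need to be examined. There are $\eta^{-O(1)}$ counters and cubes, and each exhaustive search enumerates tuples of at most $c_14^D$ grid points. All these exponents depend only on $D$. □

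### A.6 Proof of the main theorem

*Proof of Lemma 16.* If $R$ misses the root, the answer is $0$. If $w>0$ and $t\ge1$, the root is the only start node. In the remaining cases, let $c$ be one of the cubes in Section 3.4, or let $c=\{v\}$ when $w=0$.

It suffices to find the lowest cube $z(c)\in Q_0$ containing $c$. Indeed, the maximal node inside $c$, if there is one, is $z(c)$ or one of its children.

*The search.* At a centroid $z$, there are three possibilities. If $z$ does not contain $c$, continue in the component on the side of its parent. If a child cube contains $c$, continue on the side of that child. Otherwise $z=z(c)$.

Each step takes $O(1)$ time and at least halves the weight of the current component. Since $\sum_z\omega(z)\le2$, the initial weight is at most $3$. The search therefore takes

$$O\Big(1+\log\frac{3}{\omega(z(c))+1/n}\Big)\tag{5}$$

time. The decomposition has depth $O(\log n)$, has size $O(n)$, and is built in $O(n\log n)$ time.

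*A nearby critical cube.* If $w=0$, then $z(c)$ is critical. Let $w>0$. Then $z(c)$ is stabbing, since it meets $R$ and has side at least $4w>\operatorname{diam}R^+$.

If $z(c)$ is not critical, it has a stabbing child containing $z(c)\cap R^+$. That child meets $c$ but does not contain it. It therefore lies inside $c$ and has side less than $8w$. Keep passing to a stabbing child until a critical cube $u$ is reached. Every stabbing cube has side at least $\varepsilon w/\sqrt d$, so $u$ lies $j=O(\log(2/\varepsilon))$ edges below $z(c)$.

In all cases, $\omega(z(c))\ge2^{-j}\hat f_u/C$ for a critical cube $u$ and some $j=O(\log(2/\varepsilon))$. Since $\log C=O(\log(2/\varepsilon))$, the bound (5) is $O(\Lambda(v,w)+\log(2/\varepsilon))$. There are at most $2^d$ searches. □

*Proof of Lemma 17.* Work in the coordinates of $z$, so that $w\ge1/\mu\ge1$. Because the closure of $z$ meets the middle sphere,

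$$r-\sqrt d\le\|v\|\le r+\sqrt d.$$

Put $\pi(x)=\|x-v\|^2-r^2$. Each point is within $\varepsilon/4\le\varepsilon w/4$ of its representative. Hence a representative $x$ satisfies:

- (i) $\pi(x)\le-\varepsilon w^2/2$ if it represents some point of $R$;
- (ii) $\pi(x)>\varepsilon w^2/2$ if it represents some point outside $R^+$.

For the claim about correct answers, it suffices to show that $\ell^z\le-\alpha$ in case (i) and $\ell^z>\alpha$ in case (ii).

*Dimension $d\ge3$.* At the lifted point, $\ell^z=\pi(x)/M$, where $M=\max\{d,2\|v\|_\infty\}\le5dw$. Since $\varepsilon w^2/(2M)\ge\varepsilon/(10d)=\alpha$, both inequalities hold.

If $|\ell^z|\le\rho$ at the lift of $x$, then $\big|\|x-v\|-r\big|\le\rho M/r\le5d\rho$. By Fact 4, these points are covered by $O(\rho^{1-d})$ cubes of side $\rho$. The lifting map is $O(1)$-Lipschitz on the unit cube, so the same is true of their lifts. Thus $\ell^z$ is $(d-1)$-thin.

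*Dimension $d=2$.* Here $\varepsilon w^2\ge9$, so $r>\sqrt2$ and $v\ne0$. We have $\ell^z(x)=(\pi(x)-\|x\|^2)/M$ with $0<M=2\|v\|_\infty\le10w$. Also $0\le\|x\|^2\le2\le\varepsilon w^2/4$. Both inequalities follow from

$$\frac{\varepsilon w^2}{4M}\ge\frac{\varepsilon w}{40}\ge\frac{3\sqrt\varepsilon}{40}\ge\alpha.$$

Thinness follows from Fact 4. □

*Proof of Theorem 9.* Lemma 16 handles $w=0$, so let $w>0$.

*Correctness.* The nodes at which RANGESUM stops are disjoint and cover $S\cap R$. Each such node $z$ contributes a value in $[W(z\cap R),W(z\cap R^+)]$. This is immediate if $z$ is a point or its closure misses the middle sphere. Otherwise it follows from Lemma 17 and Proposition 15. The sum therefore lies in $[W(R),W(R^+)]$.

*Per-query cost.* Consider a start node that is a cube, of side $s_0<8w$. Let $s_*$ be the largest integer power of $B_0$ with $s_*<s_0$ and $s_*\le\mu w$. Then $s_0/s_*\le8B_0/\mu$.

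On any downward path from the start node, the first cube of side at most $s_*$ is marked and has side at most $\mu w$. It is therefore not expanded. So every expanded cube has side greater than $s_*$, and its closure meets the middle sphere. Summing Fact 4 over the dyadic scales shows that the algorithm visits

$$O\big((B_0/\mu)^{d-1}\big)=O\big(\mu^{1-d}\varepsilon^{-\gamma/2}\big)$$

nodes.

Each visited node makes at most one halfspace query, which is thin by Lemma 17. By Proposition 15, this query costs $O(\varepsilon^{-(d-1)(d+2)/(2d)-\gamma/2})$ for $d\ge3$ and $O(\varepsilon^{-3/8-\gamma/2})$ for $d=2$. In both cases the product is $O(\varepsilon^{-\kappa_d-\gamma})$. Adding the time from Lemma 16 gives the stated bound.

*Space.* The summary of a marked cube $z$ has at most $2^d$ representatives for each cube $z'\subseteq z$ of $Q_0$ with $\mathrm{side}(z')>\varepsilon\,\mathrm{side}(z)/(4\sqrt d)$. Charge them to $z'$.

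If $z_1\subsetneq z_2$ are marked, then a power of $B_0$ lies in $[\mathrm{side}(z_1),\mathrm{side}(z_2))$. A fixed $z'$ is therefore charged by at most $2+\log_{B_0}(4\sqrt d/\varepsilon)=O(1)$ marked cubes. The summaries have total size $O(n)$, and so do their halfspace structures by Proposition 15.

*Construction time.* The quadtree, the centroid decomposition and the summaries take $O(n\log n)$ time. There are at most $n$ halfspace structures, each with $\alpha=\Omega(\varepsilon)$. By Proposition 15, they take $O(n\log n+n\varepsilon^{-c})$ time in total.

*Consistency and robustness.* The average bound follows from $\mathbb E\,\Lambda\le H_n(f,\hat f)$, and the worst-case bound follows from $\Lambda\le\log n$. □
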